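# LIMIT LAWS AND THE EXACT ASYMPTOTIC $L_1$-RISK OF THE MINIMUM $L_1$-DISTANCE REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit distribution of the minimum $L_1$-penalized distance estimator of a regression function and its derivatives is found, for every order $m$ of the penalty and with no mixing condition on the errors. It is a functional of Brownian motion with mean zero, and it gives the exact asymptotic $L_p$-risk. Where the $m$-th derivative of the regression function does not vanish, oversmoothing produces no asymptotic bias. All smoothing parameters between the usual order and a small constant lead to the same rate $n^{-m/(2m+1)}$ and the same non-normal limit law.

*Key words and phrases:* Nonparametric regression, minimum distance estimation, limit distribution, dependent errors, points of increase.

## 1. Introduction

Suppose that a smooth trajectory is measured at random instants, and that its position or velocity has to be reported with an error bar. An upper bound for the risk is not enough for this purpose. One needs the distribution of the error and its dependence on the amount of smoothing.

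Let $r\in C^m[0,1]$, $m\ge1$, and let
$$Y_j=r(T_j)+\epsilon_j,\qquad j=1,\dots,n,$$
where the $T_j$ are independent, uniform on $(0,1)$, and independent of the errors. We assume that the $\epsilon_j^2$ are uniformly integrable and that, in probability,
$$\bar\epsilon_n=\frac1n\sum_{j=1}^n\epsilon_j\to0,\qquad \frac1n\sum_{j=1}^n\epsilon_j^2\to\sigma^2>0.\tag{1.1}$$
Every centred stationary ergodic sequence with a finite positive variance qualifies. No boundary conditions are imposed on $r$.

Put $k=m+1$, $R(t)=\int_0^tr$ and $R_n(t)=n^{-1}\sum_jY_j\mathbf 1(T_j\le t)$. Following Gajek (1989), Gajek and Kałuszka (1992) introduced the minimum $L_1$-penalized distance (MPD) estimator $\hat R_n$, which minimizes
$$J_n(F)=\int_0^1|R_n-F|+\beta_n|D^kF|((0,1)),\tag{1.2}$$
and they estimated $R^{(i)}$ by $\hat R_n^{(i)}$, $i=1,\dots,m$. We allow the derivative $D^kF$ to be a finite signed measure. This leaves the infimum unchanged and makes it attained. Any measurable choice of a minimizer may be used, and derivatives of order $m$ are taken right-continuous.

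The risk bound of Gajek and Kałuszka contains a bias term of order $\beta_n^{1-i/k}$, and balancing it against the stochastic term leads to $\beta_n\asymp n^{-(m+1)/(2m+1)}$. We ask what the law of the error is, and whether this bias appears in it.

As far as we know, no limit law has been obtained for the MPD estimator, even for $m=1$. The closest results concern likelihood and least squares methods. Prakasa Rao (1969) treated monotone functions, and Groeneboom et al. (2001a, 2001b) convex ones. Balabdaoui and Wellner (2007) extended this theory to higher orders, conditionally on a conjecture about Hermite spline interpolation. For total variation penalties, Mammen and van de Geer (1997) discussed pointwise limits in the first-order case. Guntuboyina et al. (2020) and Ortelli and van de Geer (2021) proved risk bounds for higher orders.

It is known in deterministic problems that a non-squared distance can reproduce suitable signals under a fixed penalty; see Burger and Osher (2004) and Chan and Esedoglu (2005). A relative of (1.2) with $m=1$ is studied by Lellmann et al. (2014). For the weak effect of dependence under a random design, see Csörgő and Mielniczuk (1999) and Yang (2001).

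We obtain unconditional limit laws for all $m$, covering undersmoothing, the usual tuning and oversmoothing. The bias does not appear. At a point $x$, the estimator behaves as if its bandwidth were the smaller of $\beta_n^{1/k}$ and the locally optimal one. Where $r^{(m)}(x)\ne0$, the parameter $\beta_n$ need not even tend to zero.

As in Groeneboom et al. (2001a, 2001b), we prove tightness and then characterize the limit. Tightness comes from an iteration over scales in the manner of De Giorgi and Campanato, stopped at a random scale as in Armstrong and Smart (2016). It needs no information about knots. The functional (1.2) is not strictly convex, and uniqueness of the limit comes instead from the theorem of Dvoretzky et al. (1961) that Brownian motion has no point of increase.

## 2. The main result

Let $\operatorname{Sign}y=\{y/|y|\}$ for $y\ne0$, and $\operatorname{Sign}0=[-1,1]$. Let $H$ be an open interval, $w$ a function integrable on its bounded subsets, $c$ a continuous function, and $0<b\le\infty$. Consider pairs $(U,\psi)$ such that $D^kU$ is a measure, finite on bounded subsets of $H$, and $\psi^{(m)}$ is Lipschitz. Write $\mu=D^kU+c\,dt=\mu^+-\mu^-$. We say that $(U,\psi)$ *solves* $S(w,c,b)$ on $H$ if
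$$0\le\psi\le2b,\qquad(-1)^k\psi^{(k)}\in\operatorname{Sign}(U-w)\quad\text{a.e.},\tag{2.1}$$
$$\mu^+\text{ is carried by }\{\psi=0\},\qquad\mu^-\text{ is carried by }\{\psi=2b\}.\tag{2.2}$$
In particular $\mu^-=0$ if $b=\infty$. A solution on $\mathbb R$ is *tempered* if $\int_{-\ell}^{\ell}(|U|+\psi)=o(\ell^{k+1})$ as $\ell\to\infty$. A pair of constants $(b,c)$ is *admissible* if $b<\infty$, or if $b=\infty$ and $c>0$.

Throughout, $W$ is a two-sided standard Brownian motion. For $w=W$ and constant $c$, conditions (2.1) and (2.2) are the optimality conditions for $U+ct^k/k!$ to be the MPD smoother of $W+ct^k/k!$ with parameter $b$. For $b=\infty$ they describe best $L_1$-approximation by functions with a nonnegative $k$-th derivative.

Put $\theta_n=\beta_nn^{(m+1)/(2m+1)}$ and $v(x)=\sigma^2+r(x)^2$. We distinguish three cases.

(a) $\theta_n\to0$ and $n^k\beta_n\to\infty$. Put $h=\beta_n^{1/k}$, $b=1$, $c_x=0$ and $I=(0,1)$.

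(b) $\theta_n\to b\in(0,\infty)$. Put $h=n^{-1/(2m+1)}$, $c_x=r^{(m)}(x)/v(x)^{1/2}$ and $I=(0,1)$.

(c) $1\le\theta_n\to\infty$ and $\beta_n\le\beta_0$. Put $b=\infty$ and take $h,c_x$ as in (b). Here $I$ is a compact subinterval of $(0,1)$ on which $r^{(m)}$ has no zero, and $\beta_0=\beta_0(m,r,\sigma,I)>0$ is given by (2.5) below. In this case $\beta_n$ may depend on the data, with $\theta_n\to\infty$ in probability.

Finally, let
$$\Delta_{n,0}=\hat R_n-R_n,\qquad\Delta_{n,1}=\hat R_n'-r-\bar\epsilon_n,\qquad\Delta_{n,i}=\hat R_n^{(i)}-R^{(i)}\quad(2\le i\le m).$$

**THEOREM 2.1.** (i) *For every admissible $(b,c)$, the problem $S(W,c,b)$ has a random tempered solution. There is a measurable functional $U_{b,c}$ of $W$ such that every random tempered solution has $U=U_{b,c}$ almost surely.*

*Write $\xi_i(b,c)=U_{b,c}^{(i)}(0)$ for $0\le i\le m$, and put $\xi_i(\infty,c)=-\xi_i(\infty,-c)$ for $c<0$. In each of the cases* (a)–(c) *the following hold.*

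(ii) *For every $x\in I$,*
$$\big((nh^{2i-1})^{1/2}\Delta_{n,i}(x)\big)_{i=0}^m\ \xrightarrow{d}\ v(x)^{1/2}\big(\xi_i(b,c_x)\big)_{i=0}^m .$$
*The vectors at distinct points are asymptotically independent.*

(iii) *Let $1\le p<q$, where $q\ge2$ and $\sup_jE|\epsilon_j|^q<\infty$. Then for $1\le i\le m$,*
$$(nh^{2i-1})^{p/2}\int_I|\Delta_{n,i}|^p\ \to\ \int_Iv(x)^{p/2}E|\xi_i(b,c_x)|^p\,dx\quad\text{in mean}.$$
*For $p<2$ this requires no additional moment assumption.*

PROOF. In case (c) we may assume $r^{(m)}>0$ on $I$, replacing $Y_j$ by $-Y_j$ otherwise. Put $R^*(t)=R(t)+\bar\epsilon_nt$ and $Z=R_n-R^*$, and let $\phi$ be the function in Lemma A.1 of the Appendix. Fix $x\in I$ and let $\kappa=(n/(hv(x)))^{1/2}$. On $H=\{t:0<x+ht<1\}$ define
$$\begin{aligned}
w_n(t)&=\kappa[Z(x+ht)-Z(x)],& U_n(t)&=\kappa[(\hat R_n-R^*)(x+ht)-Z(x)],\\
c_n(t)&=\kappa h^kr^{(m)}(x+ht),&\psi_n(t)&=h^{-k}[\beta_n-\phi(x+ht)],
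\end{aligned}\tag{2.3}$$
and put $b_n=\beta_nh^{-k}$. By Lemma A.1, $(U_n,\psi_n)$ solves $S(w_n,c_n,b_n)$. Moreover $b_n\to b$, $c_n\to c_x$ locally uniformly, $\kappa h^k\le1/\sigma$ for large $n$, and
$$U_n^{(i)}(0)=(nh^{2i-1}/v(x))^{1/2}\Delta_{n,i}(x).\tag{2.4}$$

We apply Lemma A.2 with $L=\rho/h$ and $M=1+2\rho^{-2}N(w_n)$, in the notation of the Appendix. In cases (a) and (b), take $\rho=1$ and alternative (A). In case (c), take alternative (B), with $\rho$ so small that the closed $\rho$-neighbourhood of $I$ lies in $\{t\in(0,1):r^{(m)}(t)>0\}$. The constant $B$ can be chosen independently of $x\in I$ and of large $n$. In case (c) it depends only on $m,r,\sigma,I$.

The inequality $J_n(\hat R_n)\le J_n(R^*+Z(x))$ and the bound $\psi_n\le2b_n$ give
$$\int_H(|U_n|+\psi_n)\le2N(w_n)h^{-2}+(2+\|r^{(m)}\|_1/\sigma)\beta_nh^{-k-1}.$$
Thus the hypotheses of Lemma A.2 hold for every sample as soon as
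$$(2+\|r^{(m)}\|_1/\sigma)\beta_n\le\tau\rho^{k+1},\qquad4K\beta_n^{1/k}\le\rho.\tag{2.5}$$
These inequalities define $\beta_0$ in case (c). In the other cases they hold for large $n$, since $\beta_n\to0$. In particular, uniformly in $x\in I$,
$$|U_n^{(i)}(0)|\le C(1+N(w_n)),\qquad1\le i\le m.\tag{2.6}$$

By Lemmas A.3 and A.4, the rescaled solutions are tight, and each limit point is a random tempered solution of $S(W,c_x,b)$. Taking independent standard normal errors, $r(t)=c(t-\frac12)^m/m!$ and $x=\frac12$, we obtain existence for every admissible $(b,c)$.

Now we use the argument of Yamada and Watanabe (1971). Any two random tempered solutions can be realized with the same $W$, conditionally independently given $W$. By Lemma A.5 their first components coincide. Hence the conditional law of $U$ given $W$ is a point mass, the same for all such solutions. This proves (i).

For each $t$, the pair $(U(t+\cdot)-W(t),\psi(t+\cdot))$ is a tempered solution for the Brownian motion $W(t+\cdot)-W(t)$. By (i),
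$$U_{b,c}-W,\ U_{b,c}',\ \dots,\ U_{b,c}^{(m)}\quad\text{are stationary processes.}\tag{2.7}$$
So the probability that $\mu$ has an atom at $t$ does not depend on $t$, and by Fubini's theorem it is zero. Lemma A.4 and (2.4) now give the convergence in (ii). At distinct points the limits are functionals of independent Brownian motions, by Lemma A.3, so they are independent.

For (iii), let $G_n(x)=(nh^{2i-1})^{p/2}|\Delta_{n,i}(x)|^p$ and fix $y>0$. By (ii) and bounded convergence, the mean of $\int_I\min(G_n,y)$ converges to the corresponding truncated limit, and its variance tends to zero. By (2.6) and Lemma A.3, the truncation error is $O(y^{1-q/p})$ in mean, uniformly for large $n$. Letting $y\to\infty$ completes the proof. □

Write $\zeta_i=\xi_i(\infty,1)$. The law of $(\zeta_0,\dots,\zeta_m)$ depends only on $m$.

**COROLLARY 2.1.** *Let $1\le i\le m$ and let $(b,c)$ be admissible.*

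(i) *$\xi_i(b,c)$ is nondegenerate, has all moments, and has mean zero.*

(ii) *$E|\xi_i(b,c)|$ is continuous in $(b,c)$, including at $b=\infty$. Up to constants depending only on $m$,*
$$E|\xi_i(b,c)|\asymp\big(b^{-1/(m+1)}+|c|^{2/(2m+1)}\big)^{i-1/2}.$$

(iii) *$P(|\zeta_i|>y)\le C\exp(-y^{(2m+1)/(m+1-i)}/C)$ for $y>0$. In particular $\zeta_i$ is not normal.*

PROOF. (i) By Fernique's theorem $N(W)$ has Gaussian tails. Hence (A.4) gives all moments of $\xi_0,\dots,\xi_m$. By (2.7),
$$E\xi_i=E[U^{(i-1)}(1)-U^{(i-1)}(0)]=0,$$
where for $i=1$ we also use $EW(1)=0$. If $\xi_i=0$ almost surely, then $U$ is a polynomial of degree less than $i$. The $i$-th difference of $U-W$ with step $t$ is then normal with variance proportional to $t$. This contradicts stationarity as $t\to\infty$.

(ii) The substitution $(W,U,\psi)\mapsto(a^{-1/2}W(a\,\cdot),a^{-1/2}U(a\,\cdot),a^{-k}\psi(a\,\cdot))$ and uniqueness give, jointly in $i=0,\dots,m$,
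$$\xi_i(a^{-k}b,a^{m+1/2}c)\overset d=a^{i-1/2}\xi_i(b,c).\tag{2.8}$$
For $b<\infty$, passing to $(-W,-U,2b-\psi)$ gives $\xi_i(b,-c)\overset d=-\xi_i(b,c)$. Continuity follows from Lemma A.4, uniqueness, and the uniform integrability supplied by (A.4). On the compact curve $b^{-1/k}+c^{2/(2m+1)}=1$, $c\ge0$, the expectation is therefore bounded and bounded away from zero. Now use (2.8).

(iii) Apply Lemma A.2 with a nonrandom $M\ge1$, so that $\lambda=M^{1/m}$. It gives $|\zeta_i|\le CM^{(m+1-i)/m}$ unless $\sup_{\ell\ge K\lambda}\ell^{-2}\int_{-\ell}^{\ell}|W|>M$. By Brownian scaling, this event has probability
$$P\big(N(W)>M(K\lambda)^{1/2}\big)\le C\exp(-M^{2+1/m}/C).$$
The tail bound follows, and its exponent exceeds 2. □

Put $A_i(x)=v(x)^{(m+1-i)/(2m+1)}|r^{(m)}(x)|^{(2i-1)/(2m+1)}$. For the tuning of Gajek and Kałuszka, Theorem 2.1(iii), Corollary 2.1(ii) and dominated convergence give the exact risk.

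**COROLLARY 2.2.** *Let $\beta_n=bn^{-(m+1)/(2m+1)}$ and $1\le i\le m$. If $i=1$, assume also that $E|\bar\epsilon_n|=o(n^{-m/(2m+1)})$. Then*
$$n^{(m+1-i)/(2m+1)}E\|\hat R_n^{(i)}-R^{(i)}\|_1\to\Lambda_i(b)=\int_0^1v(x)^{1/2}E|\xi_i(b,c_x)|\,dx,$$
*and*
$$\lim_{b\to\infty}\Lambda_i(b)=E|\zeta_i|\int_0^1A_i(x)\,dx<\infty.$$

**COROLLARY 2.3.** *In case* (c), *for $x\in I$ and $1\le i\le m$,*
$$n^{(m+1-i)/(2m+1)}\Delta_{n,i}(x)\xrightarrow d\operatorname{sign}(r^{(m)}(x))A_i(x)\zeta_i,\qquad
\frac{n\Delta_{n,0}(x)\Delta_{n,1}(x)}{v(x)}\xrightarrow d\zeta_0\zeta_1.$$
*The estimates of $R^{(i)}(x)$ obtained from any two choices of $\beta_n$ satisfying* (c) *differ by $o_P(n^{-(m+1-i)/(2m+1)})$.*

PROOF. The two limits follow from Theorem 2.1(ii) and (2.8). Two choices of $\beta_n$ share the same $w_n$, so in every joint limit the two processes $U$ coincide by Theorem 2.1(i). □

*Remark 2.1.* The bound of Gajek and Kałuszka grows like $b^{1-i/k}$, whereas $\Lambda_i(b)$ has a finite limit. There is no conflict, since their bound is uniform over a class of functions, while here $r$ is fixed. Up to a constant, $\int A_1$ is the asymptotic $L_1$-risk coefficient of a kernel estimator of order $m$ with variance function $v$ and the ideal bandwidth at every point.

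*Remark 2.2.* The residual $\Delta_{n,0}(x)$ is observed. The second limit in Corollary 2.3 is therefore an asymptotic pivot for $r(x)+\bar\epsilon_n$ whose normalization involves neither $\beta_n$ nor $r^{(m)}(x)$. We have no closed form for the limit laws, and we have proved non-normality only for $b=\infty$.

## Appendix

Write $H_\ell=H\cap(-\ell,\ell)$, and
$$N(w)=\sup_{\ell\ge1}\ell^{-2}\int_{H_\ell}|w|,\qquad Q(\ell)=\int_{H_\ell}(|U|+\psi).$$
Taylor's formula and the equivalence of norms on polynomials give, for an interval $G$ of length $a$,
$$\sup_G|F^{(i)}|\le C\Big\{a^{-i-1}\int_G|F|+a^{m-i}|D^kF|(G)\Big\},\qquad0\le i\le m.\tag{A.1}$$

**LEMMA A.1.** *The functional (1.2) has a minimizer. For each minimizer there is a function $\phi$, with $\phi^{(m)}$ Lipschitz and $\phi^{(i)}(0)=\phi^{(i)}(1)=0$ for $0\le i\le m$, such that*
$$|\phi|\le\beta_n,\qquad(-1)^k\phi^{(k)}\in\operatorname{Sign}(R_n-\hat R_n)\ \text{a.e.},\qquad\phi=\pm\beta_n\ \ (D^k\hat R_n)^\pm\text{-a.e.}$$

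PROOF. The functional is lower semicontinuous on $L_1$, and its sublevel sets are compact by (A.1). Its first term is continuous, so the sum rule for subdifferentials applies. It yields $s\in\operatorname{Sign}(R_n-\hat R_n)$ with $\int sF\le\beta_n|D^kF|((0,1))$ for all $F$, and with equality at $\hat R_n$.

In particular $s$ is orthogonal to polynomials of degree at most $m$. Hence $\phi(t)=\int_0^1s(u)(u-t)_+^m\,du/m!$ satisfies the boundary conditions, $|\phi|\le\beta_n$ and $(-1)^k\phi^{(k)}=s$. The last assertion follows from $\int\phi\,d(D^k\hat R_n)=\int s\hat R_n=\beta_n|D^k\hat R_n|((0,1))$. □

**LEMMA A.2.** *For $B\ge1$ there are positive constants $\tau,K,C$, depending only on $m$ and $B$, with the following property. Let $(U,\psi)$ solve $S(w,c,b)$ on $H\ni0$. Let $L<\infty$ be at most the length of $H$, and let $b\ge1/B$ and $|c|\le B$ on $H_L$. Assume one of the alternatives:*

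(A) *$b\le B$, and $\psi-b$ and its first $m$ derivatives vanish at every end point of $H$ lying in $(-L,L)$;*

(B) *$H_L=(-L,L)$, and $c\ge1/B$ there.*

*Let $M\ge1$, $\lambda=\min(M^{1/m},b^{1/k})$ and $g(\ell)=M\ell^2+\tau\ell^{k+2}/L$. Suppose that*
$$L\ge4K\lambda,\qquad Q(L)\le g(L),\qquad\int_{H_\ell}|w|\le M\ell^2\quad(K\lambda\le\ell\le L).\tag{A.2}$$
*Then for $K\lambda\le\ell\le L/4$,*
$$Q(\ell)\le Cg(\ell),\qquad|\mu|(H_\ell)\le C\{\ell+(\ell^{-k}+b^{-1})g(\ell)\},\tag{A.3}$$
*and*
$$|U^{(i)}(0)|\le CM\lambda^{1-i},\qquad0\le i\le m.\tag{A.4}$$

PROOF. Under (A) put $\chi=\psi-b$ and $\nu=|\mu|$. Under (B) put $\chi=\psi$ and $\nu=2\mu^-$. In both cases (2.2) gives $-\chi\,d\mu=b\,d\nu$, with the convention $\infty\cdot0=0$.

Let $1\le\ell\le L$. Take a smooth $\eta$ supported in $(-\ell,\ell)$, with $0\le\eta\le1$, $\eta=1$ on $[-\ell/2,\ell/2]$ and $|\eta^{(j)}|\le C\ell^{-j}$. Integration by parts produces no boundary terms, so
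$$\int\eta\chi\,d\mu-\int\eta\chi c=(-1)^k\int(\eta\chi)^{(k)}U.$$
By (2.1), $(-1)^k\chi^{(k)}U\ge|U|-2|w|$. Therefore
$$\int\eta|U|+b\int\eta\,d\nu+\int\eta\chi c\le2\int_{H_\ell}|w|+CQ(\ell)\sum_{j=1}^k\ell^{-j}\sup_{H_\ell}|\chi^{(k-j)}|.\tag{A.5}$$
Under (B), $\chi c\ge\psi/B$. Under (A), the integrals of $|\chi c|$ and $\psi$ over $H_\ell$ are at most $C\ell$.

The length of $H_\ell$ is at least $\ell$. Let $0<\delta<1$, and suppose that
$$\int_G|\chi|\le(\delta\ell)^{k+1}\quad\text{for all intervals }G\subset H_\ell\text{ of length }\delta\ell.\tag{A.6}$$
Since $|\chi^{(k)}|\le1$, (A.1) gives $|\chi^{(k-j)}|\le C(\delta\ell)^j$ on $H_\ell$. For $\ell\ge K\lambda$ we then obtain from (A.5)
$$Q(\ell/2)+b\nu(H_{\ell/2})\le C_1M\ell^2+C_1\delta Q(\ell),\tag{A.7}$$
where $C_1\ge1$ depends only on $m$ and $B$. Fix
$$\delta=2^{-k-3}/C_1,\qquad A=8C_1,\qquad\tau=\delta^{k+1}/(2A).$$

Since $\lambda\ge B^{-1/k}$, we can choose $K=K(m,B)$ so large that $K\lambda\ge1$, $(\delta K\lambda)^k\ge B$, $(\delta K)^k\ge2$ and $\delta^{k+1}K^m\ge2A$. We claim that (A.6) holds whenever $K\lambda\le\ell\le L$ and $Q(\ell)\le Ag(\ell)$. Under (A) this follows from $|\chi|\le B$. Under (B) with $\lambda=b^{1/k}$, it follows from $|\chi|\le2b$. Under (B) with $\lambda=M^{1/m}$, it follows from
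$$Q(\ell)\le AM\ell^2+A\tau\ell^{k+1}\le(\delta\ell)^{k+1}.$$

For such $\ell$, (A.7) and $g(\ell)\le2^{k+2}g(\ell/2)$ give
$$Q(\ell/2)+b\nu(H_{\ell/2})\le Ag(\ell/2).$$
Induction over $\ell=L,L/2,\dots$ and monotonicity now show that $Q(\ell)+b\nu(H_\ell)\le Cg(\ell)$ for $K\lambda\le\ell\le L/2$. This proves (A.3) under (A). Under (B), testing $\mu$ against the cutoff at scale $2\ell$ gives the remaining estimate
$$\mu^+(H_\ell)\le\mu^-(H_{2\ell})+C\ell+C\ell^{-k}Q(2\ell).$$

Finally take $\ell=K\lambda$. Then $\ell^m\le CM$ and $b^{-1}\le C\ell^{-k}$. Hence $Q(\ell)\le CM\ell^2$ and $|D^kU|(H_\ell)\le CM\ell^{2-k}$, and (A.1) yields (A.4). □

For a tempered solution with admissible $(b,c)$, the first two conditions in (A.2) hold for all large $L$. Thus the lemma also applies with $L=\infty$ and $g(\ell)=M\ell^2$, and $M=1+N(W)$ is always an allowed choice.

**LEMMA A.3.** *Let $h\to0$ and $nh\to\infty$. At finitely many distinct points $x\in(0,1)$, the processes $w_n$ of (2.3) converge jointly in law, in $L_{1,\rm loc}(\mathbb R)$, to independent Brownian motions. If $q\ge2$ and $\sup_jE|\epsilon_j|^q<\infty$, then $EN(w_n)^q$ is bounded uniformly in $x$ and $n$.*

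PROOF. Given the errors, $Z$ is a sum of independent centred processes. The conditional covariance of the increments of $(n/h)^{1/2}Z$ over intervals $G,G'$ is
$$\frac1{nh}\sum_j\Big\{\int_{G\cap G'}(r+\epsilon_j)^2-\int_G(r+\epsilon_j)\int_{G'}(r+\epsilon_j)\Big\}.$$
If both intervals lie within $O(h)$ of $x$, this equals $v(x)|G\cap G'|/h+o_P(1)$ by (1.1). If they lie within $O(h)$ of different points, it is $o_P(1)$.

Put $y_j=\sup|r|+|\epsilon_j|$. The $j$-th summand of $w_n(t)$ is bounded by $Cy_j(nh)^{-1/2}$ and has conditional variance at most $C|t|y_j^2/n$. Uniform integrability of the $y_j^2$ gives the conditional Lindeberg condition in probability. So the finite-dimensional laws converge. Since $E|w_n(t)-w_n(u)|^2\le C|t-u|$, approximation by step functions on a fixed fine grid gives convergence in $L_{1,\rm loc}$.

Rosenthal's inequality, applied conditionally, gives
$$E|w_n(t)|^q\le C\{|t|^{q/2}+|t|(nh)^{1-q/2}\}.$$
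The moment bound follows by applying Minkowski's inequality to $N(w_n)\le\sum_{j\ge0}4^{-j}\int_{H_{2^{j+1}}}|w_n|$. □

We regard a solution as the point $(w,U,\psi,\mu^+,\mu^-)$ of a Polish space. The three functions, extended by zero, carry the topology of $L_{1,\rm loc}(\mathbb R)$, and the two measures carry the vague topology.

**LEMMA A.4.** *Let random solutions of $S(w_n,c_n,b_n)$ satisfy the hypotheses of Lemma A.2 with a fixed $B$, a tight sequence $M_n$, and $L_n\to\infty$ (or $L_n=\infty$). Suppose that $w_n\to W$ in law, $c_n\to c$ locally uniformly, and $b_n\to b$ in probability. Then the solutions are tight, and every limit point is a random tempered solution of $S(W,c,b)$.*

*A convergent subsequence can be realized so that, almost surely, $\psi_n^{(i)}\to\psi^{(i)}$ and $U_n^{(i)}\to U^{(i)}$ for $0\le i\le m$, locally boundedly and at every point which is not an atom of $\mu$. The same holds jointly for finitely many such sequences.*

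PROOF. By (A.3), $Q_n(\ell)+|\mu_n|(H_\ell)$ is tight for every $\ell$. Together with (A.1), this gives tightness. Adjoin $M_n$ and $b_n$, pass to a subsequence, and use Skorokhod's representation.

By (A.1), $\psi_n^{(i)}$ for $i\le m$ and $U_n^{(i)}$ for $i<m$ converge locally uniformly. The functions $U_n^{(m)}$ are locally bounded in supremum and in variation, and so converge in $L_{1,\rm loc}$. The functions $s_n=(-1)^k\psi_n^{(k)}$ converge weak-star. Hence the relations $|s_n|\le1$ and $s_n(U_n-w_n)=|U_n-w_n|$ pass to the limit, and (2.1) holds.

The vague limit of $\mu_n^+$ is carried by $\{\psi=0\}$, because $\psi_n\,d\mu_n^+=0$. If $b<\infty$, the limit of $\mu_n^-$ is likewise carried by $\{\psi=2b\}$. If $b=\infty$, then $\mu_n^-$ eventually vanishes on each compact set. The two limits are mutually singular, so they are $\mu^+$ and $\mu^-$, and (2.2) holds. Consequently
$$\limsup_n|D^kU_n|([t-a,t+a])\le|\mu|([t-a,t+a])+2Ba,$$
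which gives $U_n^{(m)}(t)\to U^{(m)}(t)$ when $t$ is not an atom. Finally, (A.3) gives $Q(\ell)=O(\ell^2)$ in the limit, so the limit is tempered. □

**LEMMA A.5.** *Let $(b,c)$ be admissible, and let $(U_1,\psi_1)$ and $(U_2,\psi_2)$ be random tempered solutions of $S(W,c,b)$ with the same $W$. Then $U_1=U_2$ almost surely.*

PROOF. *Step 1: two path properties.* Almost surely, the following hold simultaneously for all locally Lipschitz functions $F$.

(P1) The set $\{W=F\}$ is Lebesgue null.

(P2) There is no point $z$ such that $W-F\le0$ on a one-sided neighbourhood of $z$ and $W-F\ge0$ on a neighbourhood on the other side.

For (P1), fix $t$ and a positive integer $A$. The fraction of $u\in(0,2^{-j})$ with $|W(t+u)-W(t)|\le Au$ has mean $O(2^{-j/2})$, so it tends to zero almost surely. By Fubini's theorem this holds, almost surely, for almost every $t$ and all $A$. At a density point of $\{W=F\}$, however, the fraction tends to one for large $A$.

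For (P2) we use the theorem of Dvoretzky et al. (1961): almost surely there are no $z$ and $a>0$ such that $W(t)\le W(z)\le W(u)$ whenever $z-a<t<z<u<z+a$. By symmetry and the Cameron–Martin theorem, this also holds for all the processes $\pm W(t)+At$ with integer $A$. A point violating (P2) would be such a point of increase for one of them, once $A$ exceeds the local Lipschitz constant of $F$.

*Step 2: a monotone function.* Put $V=U_1-U_2$, $s_l=(-1)^k\psi_l^{(k)}$ for $l=1,2$, and
$$\Phi=\sum_{j=0}^m(-1)^j(\psi_1-\psi_2)^{(j)}V^{(m-j)}.$$
On differentiation the sum telescopes:
$$-d\Phi=(s_1-s_2)V\,dt+(\psi_2-\psi_1)\,d\mu_1+(\psi_1-\psi_2)\,d\mu_2.\tag{A.8}$$
By (2.1) and (2.2), each of the three measures on the right is nonnegative. Thus $\Phi$ is nonincreasing.

*Step 3: if $\Phi$ is constant, then $V=0$.* In this case all three measures in (A.8) vanish. By (P1), $s_l=\operatorname{sign}(U_l-W)=\pm1$ almost everywhere, and vanishing of the first measure forces $s_1=s_2$ almost everywhere. Vanishing of the third shows that $\mu_2$, like $\mu_1$, is carried by $\{\psi_1=0\}\cup\{\psi_1=2b\}$. Hence both are carried by $\{\psi_1'=0\}$.

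Let $\mathcal Z$ be the closed set of points having no neighbourhood on which $s_1$ is almost everywhere constant. By continuity $U_1=W=U_2$ on $\mathcal Z$, so $V=0$ there. By (P2), $\mathcal Z$ has no isolated point.

On a component $(z,z')$ of the complement of $\mathcal Z$, the function $\psi_1$ is a polynomial of degree exactly $k$. The component is therefore bounded, since the solution is tempered. Zeros of $V$ accumulate at $z$ from the left and at $z'$ from the right. The one-sided Taylor formula gives
$$V^{(i)}(z-)=V^{(i)}(z'+)=0,\qquad0\le i\le m.$$
Integrating by parts, we find that the restriction of $D^kV=\mu_1-\mu_2$ to $[z,z']$ annihilates all polynomials of degree at most $m$. But it is carried by the at most $m$ zeros of $\psi_1'$ in $[z,z']$. It must therefore vanish, and so $V=0$ on $[z,z']$.

*Step 4: $\Phi$ is constant.* Shift both solutions by an integer $j$, subtracting $W(j)$ from $W$, $U_1$ and $U_2$. The shifted pairs are tempered solutions driven by a Brownian motion. Lemma A.4 applies to them with $L=\infty$ and with values of $M$ whose law does not depend on $j$.

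Along a subsequence $j\to\infty$, they converge in law to two tempered solutions with a common Brownian motion. By the same lemma, $\Phi(j+\cdot)$ converges in law, in $L_{1,\rm loc}$, to the function $\Phi^*$ associated with these two limits.

On the other hand, $\Phi(j+\cdot)$ converges monotonically to the constant $\Phi(\infty)\in[-\infty,\infty)$. Hence $\Phi(\infty)$ is almost surely finite, and $\Phi^*$ is a constant function whose value has the law of $\Phi(\infty)$. Step 3, applied to the two limits, gives $\Phi^*=0$. Thus $\Phi(\infty)=0$ almost surely, and in the same way $\Phi(-\infty)=0$.

Being monotone, $\Phi$ vanishes identically. Step 3 now gives $U_1=U_2$. □
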